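# NORMAL LIMITS FOR THE LOSS OF A WINDOW ESTIMATE OF A NONSMOOTH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiegelman (1977) proved that the $L_q$ loss of a window regression estimate tends to zero in mean, with no smoothness assumed. We determine how this loss fluctuates, again with no smoothness assumed. Let $q\ge2$, $\rho\ge1$, and let the response have $q\rho$ moments. For every design distribution on $\mathbb R^d$, the fluctuations are either $o(n^{1/\rho-1})$ or asymptotically normal. We find the necessary and sufficient condition on the window width for normality to hold for all such laws having a design density and some noise. For squared error, under conditional moment bounds, we prove a Berry–Esseen inequality of optimal order. It is uniform over designs, regression functions and widths.

**Introduction and Model.** Let $Z=(X,\theta)$ take values in $\mathbb R^d\times\mathbb R$ and have law $P$. Write $\mu$ for the law of $X$ and $g(x)=E[\theta\mid X=x]$ for the regression function. From independent copies $Z_1,\dots,Z_n$ of $Z$ one forms the window estimate $\delta_n(x)$, the mean response observed within distance $b=b_n$ of $x$. Its loss is the random variable
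$$L_n=\int|\delta_n-g|^q\,d\mu .$$
Theorem 1 of Spiegelman (1977) states that $EL_n\to0$ if $E|\theta|^q<\infty$ and
$$b\to0,\qquad nb^d\to\infty, \tag{1}$$
provided that $d=1$ and $\mu$ has an atom or a bounded density. Following Stone (1977), the provisos were removed by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Later distribution-free work treats exponential bounds for bounded responses (Devroye and Krzyżak (1989)), almost sure convergence (Hansmann, Kohler and Walk (2019)) and, for nearest neighbors, metric spaces (Györfi, Pestov, Walk and Weiss (2026)). These results give no limit law.

The second open problem of Spiegelman (1977) asks for limit laws of functionals of $\delta_n-g$ when $g$ is not smooth. The closest work is Hall (1984), who used martingales to prove normality of integrated squared error under regularity conditions on $g$ and the design density. Beirlant and Györfi (1998) treat partitioning estimates, and Györfi, Schäfer and Walk (2002) study the ratio of a global error to its mean. In density estimation, Giné, Mason and Zaitsev (2003) need no smoothness, but their functional is the $L_1$ distance of the estimate from its own expectation. We know of no earlier limit law for $L_n$ with an arbitrary regression function or an arbitrary design.

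Theorem 1 below holds for all distributions with $E|\theta|^{q\rho}<\infty$, and its case $\rho=1$ is the consistency theorem. Theorem 2 shows that, for $q\ge2$, normality holds for all such noisy laws with a design density exactly when $n^{2/\rho}b^d(nb^d)^{q-2}$ is bounded. Theorem 3 is the Berry–Esseen inequality.

**Section 2. Results for arbitrary distributions.** Throughout, $n\ge4$. Put
$$B_x=\{y:|y-x|<b\},\qquad \nu=n\mu,\qquad \lambda(x)=\nu(B_x),\qquad w=\frac1{1+\lambda},$$
and $m_r(x)=E[|\theta|^r\mid X\in B_x]$. For a finite list $\xi$ of points $z=(y,t)$, let $N_\xi(x)$ count those with $y\in B_x$. Let $\delta_\xi(x)$ be the mean of their responses $t$, or $0$ if there are none. Define
$$\varphi_x(\xi)=|\delta_\xi(x)-g(x)|^q,\qquad F(\xi)=\int\varphi_x(\xi)\,\nu(dx),\qquad D_zF(\xi)=F(\xi+z)-F(\xi),$$
where $\xi+z$ is $\xi$ with $z$ appended. The sample without $Z_i$ is $\xi^i$, and without $Z_i,Z_j$ it is $\xi^{ij}$. We write
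$$F_n=nL_n,\qquad s^2=\operatorname{Var}F_n,\qquad W_n=(F_n-EF_n)/s,\qquad \varepsilon=\theta-g(X).$$

Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $b/2$, called cells, and put $a_Q=\int_Qw\,d\nu$. A ball of radius $3b$ meets a number of cells bounded in terms of $d$. Positive constants $c,C$ never depend on $n$ or $b$. In Lemmas 1, 2 and 4 they depend only on $d$ and the exponents.

We often use the Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.1). For a square integrable function $U$ of independent variables, it says that
$$\operatorname{Var}U\le\sum_jE(U-U^{(j)})_+^2\le\sum_jE(U-U_{(j)})^2 .$$
Here $U^{(j)}$ has the $j$th variable resampled, and $U_{(j)}$ is any function of the other variables.

The first lemma collects known facts from the two papers of 1980.

**Lemma 1 (Basic inequalities).** *Let $r\ge1$ and $E|\theta|^r<\infty$. Let $\xi$ consist of between $n/2$ and $n$ independent copies of $Z$, and put $N=N_\xi(x)$. Then*
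$$a_Q\le1,\qquad\int_{B_y}w\,d\nu\le C,\qquad\int m_r\,d\mu\le CE|\theta|^r, \tag{2}$$
$$E[|\delta_\xi(x)|^r\mid N]\le m_r(x),\qquad E(1+N)^{-\alpha}\le Cw(x)^\alpha\quad(\alpha\in\mathbb R). \tag{3}$$
*Under (1),*
$$\int w\,(1+m_r+|g|^r)\,d\mu\to0,\qquad E\int|\delta_\xi-g|^r\,d\mu\to0. \tag{4}$$

**Proof:** If $x\in Q$ then $Q\subset B_x$, so $\int_Q d\nu/\lambda\le1$. Hence $\int_{B_y}d\nu/\lambda\le C$, and Fubini's theorem completes (2).

Call the record of which observations lie in $B_x$ the *pattern at $x$*. Given the pattern, those observations are independent with law $P(\cdot\mid X\in B_x)$. Jensen's inequality gives the first part of (3). The second follows from the bounds $E[N(N-1)\cdots(N-j+1)]\le\lambda^j$ and $E[((N+1)\cdots(N+j))^{-1}]\le(2/\lambda)^j$.

Counting cells gives $\int_{|x|\le R}w\,d\mu\le C(1+R/b)^d/n$, so $\int w\,d\mu\to0$. Truncation of $|\theta|^r$ and $|g|^r$, together with (2), gives the first limit in (4).

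By (2) and (3), the linear maps $\theta\mapsto\delta_\xi-g$ are uniformly bounded in $L_r$. For the second limit we may therefore take $\varepsilon$ bounded and $g$ bounded and uniformly continuous, with modulus $\omega$. Then $\delta_\xi-g$ is bounded and $E(\delta_\xi(x)-g(x))^2\le\omega(b)^2+Cw(x)$. Q.E.D.

**Lemma 2 (Adding observations).** *Let $z=(y,t)$, $z'=(y',t')$, $N=N_\xi(x)$, $\delta=\delta_\xi(x)$ and $\alpha=(t-\delta)/(N+1)$. For $q\ge1$,*
$$|D_z\varphi_x(\xi)|\le q|\alpha|\,(|\delta-g(x)|+|\alpha|)^{q-1}\,1\{y\in B_x\}. \tag{5}$$
*For $q\ge2$,*
$$|D_zD_{z'}\varphi_x(\xi)|\le C\,\frac{|t|^q+|t'|^q+|\delta|^q+|g(x)|^q}{(N+1)^2}\,1\{y,y'\in B_x\}. \tag{6}$$

**Proof:** Points outside $B_x$ have no effect. Adding $z$ inside it moves $\delta$ to $\delta+\alpha$, even when $N=0$. This gives (5). Adding both points moves $\delta$ to $\delta+\alpha+\alpha'-(\alpha+\alpha')/(N+2)$, where $\alpha'=(t'-\delta)/(N+1)$. Thus $D_zD_{z'}\varphi_x$ is a mixed difference of $|\cdot|^q$ with steps $\alpha,\alpha'$, plus a first difference with step $(\alpha+\alpha')/(N+2)$. The mean value theorem gives (6). Q.E.D.

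**Theorem 1 (Consistency and fluctuations).** *Let $q\ge1$, $\rho\ge1$ and $E|\theta|^{q\rho}<\infty$, and assume (1). Then $EL_n\to0$, and the following hold.*

*(a) If $\rho\le2$, then $\|L_n-EL_n\|_\rho=O(n^{1/\rho-1})$, with $o$ in place of $O$ when $q>1$.*

*(b) If $\rho>2$ and $q\ge2$, then $W_n\Rightarrow N(0,1)$ along every sequence of sample sizes on which $n^{1-1/\rho}(\operatorname{Var}L_n)^{1/2}$ is bounded away from zero.*

**Proof:** Consistency is contained in (4). Put $r=q\rho$ and
$$e_i(z)=E[D_zF(\xi^i)\mid Z_1,\dots,Z_{i-1}],\qquad\eta_i=e_i(Z_i)-\int e_i\,dP .$$
The $\eta_i$ are martingale differences with sum $F_n-EF_n$, and $\|\eta_i\|_\rho\le2\|D_{Z_1}F(\xi^1)\|_\rho$.

*Size of the increments.* Let $\Pi$ be the product of the measure $w(x)1\{y\in B_x\}\nu(dx)P(dz)$ with the law of $\xi^1$. Its $x$-marginal is $\lambda w\,\mu\le\mu$. In the notation of Lemma 2, put $R=|\alpha|/w(x)$. Hölder's inequality, (2) and (5) give
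$$E|D_{Z_1}F(\xi^1)|^\rho\le C\int|D_z\varphi_x/w|^\rho\,d\Pi\le C\int R^\rho(|\delta-g|+wR)^{(q-1)\rho}\,d\Pi .$$
By Lemma 1,
$$\int R^r d\Pi\le C\!\int m_r\,d\mu\le C,\qquad\int(wR)^rd\Pi\le C\!\int wm_r\,d\mu\to0,\qquad\int|\delta-g|^rd\Pi\to0 .$$
Another use of Hölder's inequality shows that
$$\sum_iE|\eta_i|^\rho=O(n),\quad\text{and this sum is }o(n)\text{ if }q>1. \tag{7}$$
For $\rho\le2$ we have $E|\sum\eta_i|^\rho\le2\sum E|\eta_i|^\rho$ (von Bahr and Esseen (1965)). This proves (a).

*Conditional variances.* Now let $\rho>2$ and $q\ge2$. Let $U_i$ be the norm of $e_i-\int e_i\,dP$ in $L_2(P)$. Thus $U_i^2$ is the conditional variance of $\eta_i$, and $\sum EU_i^2=s^2$. We claim that
$$\max_i\operatorname{Var}U_i=o(n^{2/\rho-1}). \tag{8}$$

Fix $i$ and take independent copies $Z_j'$ of the observations. For $j\ne i$ set
$$K_{jx}(z)=|D_zD_{Z_j}\varphi_x(\xi^{ij})|+|D_zD_{Z'_j}\varphi_x(\xi^{ij})|,\qquad K_{jQ}=\int_QK_{jx}\,\nu(dx),$$
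$$H_x^2=\sum_{j\ne i}\int K_{jx}^2\,dP,\qquad H_Q^2=\sum_{j\ne i}\int K_{jQ}^2\,dP .$$
Let $h=(e_i-\int e_i\,dP)/U_i$, with $h=0$ if $U_i=0$. It has mean zero and norm at most one. Therefore, for $j<i$,
$$(U_i-U_i^{(j)})_+\le\Big|\int(e_i-e_i^{(j)})h\,dP\Big|\le E\Big[\sum_Q\int K_{jQ}|h|\,dP\;\Big|\;Z_1,\dots,Z_{i-1},Z_j'\Big].$$
For each $j$, at most $C$ of the functions $K_{jQ}$ are not identically zero. Also $K_{jQ}$ vanishes off the set $Q^+$ of points $z$ with $y$ within $b$ of $Q$, and these sets have bounded overlap. The inequalities of Efron–Stein, Jensen and Cauchy–Schwarz now give
$$\operatorname{Var}U_i\le CE\sum_QH_Q^2\int_{Q^+}h^2\,dP\le CE\sup_QH_Q^2\le C\Big(\sum_QEH_Q^\rho\Big)^{2/\rho}. \tag{9}$$

Fix $x$ and put $p=\mu(B_x)$ and $N=N_{\xi^i}(x)$. Let $N^*$ count the $j\ne i$ for which $X_j$ or $X'_j$ lies in $B_x$. By Hölder's inequality,
$$H_x^\rho\le(N^*p)^{\rho/2-1}\sum_{j\ne i}\int K_{jx}^\rho\,dP .$$
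Condition on the pattern at $x$ of both samples. By (6), each of the $N^*$ possibly nonzero summands has conditional mean at most $Cp(1+N)^{-2\rho}(m_r+|g|^r)(x)$. By (3) and Cauchy–Schwarz, $E[(N^*)^{\rho/2}(1+N)^{-2\rho}]\le Cw^{3\rho/2}$. Since $pw\le1/n$,
$$EH_x^\rho\le Cn^{-\rho/2}w(x)^\rho\,(m_r+|g|^r)(x).$$
Minkowski's inequality gives $H_Q\le\int_QH_x\,d\nu$. As $a_Q\le1$, it follows that $H_Q^\rho\le\int_Q(H_x/w)^\rho w\,d\nu$. Hence by (4),
$$\sum_QEH_Q^\rho\le Cn^{1-\rho/2}\int w\,(m_r+|g|^r)\,d\mu=o(n^{1-\rho/2}).$$
With (9) this proves (8).

*Conclusion.* Comparison with an independent copy of $U_i$ gives $E|U_i^2-EU_i^2|\le3(\operatorname{Var}U_i)^{1/2}(EU_i^2)^{1/2}$. Since $\sum(EU_i^2)^{1/2}\le s\sqrt n$, we get from (7) and (8) that
$$E\Big|s^{-2}\sum_iU_i^2-1\Big|=\frac{o(n^{1/\rho})}{s},\qquad s^{-\rho}\sum_iE|\eta_i|^\rho=\frac{o(n)}{s^\rho}.$$
Both tend to zero when $s\ge cn^{1/\rho}$. These are the conditional variance and Lyapunov conditions of the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1, with constant limiting variance). Q.E.D.

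**Comment 1.** Inequality (9) bounds an operator norm of second differences, an idea found in Chatterjee (2009). We apply it to $U_i$ rather than $U_i^2$. This makes the final error proportional to the true standard deviation $s$, whose order is unknown for a general $g$.

**Section 3. The exact condition on the window width.** For $q\ge2$ put
$$\tau_n^2=b^{-d}(nb^d)^{2-q}.$$
Let $\mathcal P_r$ be the class of laws for which $E|\theta|^r<\infty$, $X$ has a density, and $P(\varepsilon\ne0)>0$.

**Lemma 3.** *If $q\ge2$, $P\in\mathcal P_{2q}$ and (1) holds, then $\liminf s/\tau_n>0$.*

**Proof:** Let $f$ be the density and $\sigma^2(y)=E[\varepsilon^2\mid X=y]$. Choose $K$ and a set $A$ with $\mu(A)>0$ on which $0<f\le K$, $\sigma^2\ge1/K$ and $E[\varepsilon^4\mid X=y]\le K$. The variables
$$\chi_{ij}=\varepsilon_i\varepsilon_j1\{X_i,X_j\in A,\ |X_i-X_j|<2b\},\qquad i<j,$$
are centered and orthogonal, and $E\chi_{12}^2\le Cb^d$. Bessel's inequality gives
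$$s^2\ge\binom n2\frac{(EF_n\chi_{12})^2}{E\chi_{12}^2}. \tag{10}$$

Fix $x$ and condition on $X_1,\dots,X_n$. The mean of $\varphi_x\chi_{12}$ vanishes unless $X_1,X_2\in A\cap B_x$, so suppose this holds. Among $X_3,\dots,X_n$, let $N$ points lie in $B_x$ and $J$ in $A\cap B_x$. Write
$$\delta_n(x)-g(x)=\frac{S+\varepsilon_1+\varepsilon_2}{N+2},\qquad\Gamma(u)=(N+2)^{-q}E|S+u|^q,$$
where $S$ is independent of $\varepsilon_1,\varepsilon_2$.

Suppose $J\ge1$, and condition further on all errors except those of the $J$ points. Then $S+u$ is a constant plus $J$ independent centered terms. Its second moment is at least $J/K$, and its fourth moment is at most $C$ times the square of its second. The Paley–Zygmund inequality gives $E|S+u|^{q-2}\ge cJ^{(q-2)/2}$ for all $u$. Thus
$$\Gamma''\ge c(N+2)^{-q}J^{(q-2)/2},$$
and this is trivial for $J=0$. With conditionally independent copies $\varepsilon_1',\varepsilon_2'$,
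$$E[\Gamma(\varepsilon_1+\varepsilon_2)\varepsilon_1\varepsilon_2]=\tfrac14E\Big[(\varepsilon_1-\varepsilon_1')(\varepsilon_2-\varepsilon_2')\int_{\varepsilon_1'}^{\varepsilon_1}\!\!\int_{\varepsilon_2'}^{\varepsilon_2}\Gamma''(u+v)\,dv\,du\Big]\ge K^{-2}\inf\Gamma''.$$
Removing the conditioning, we obtain
$$EF_n\chi_{12}\ge cn\int\mu(A\cap B_x)^2\,E\big[(N+2)^{-q}J^{(q-2)/2}\big]\,\mu(dx).$$

For almost every $x\in A$, both $\mu(A\cap B_x)/b^d$ and $\mu(B_x)/b^d$ tend to the same finite positive limit, by Lebesgue's differentiation theorem. Then $J/(nb^d)$ and $N/(nb^d)$ tend to it in probability. By Fatou's lemma, $EF_n\chi_{12}\ge cnb^{2d}(nb^d)^{-1-q/2}$ for large $n$. Substitute this in (10). Q.E.D.

**Theorem 2 (Universal normality).** *Let $q\ge2$ and $\rho\ge1$, and assume (1). If*
$$\sup_n\ n^{2/\rho}\,b^d\,(nb^d)^{q-2}<\infty, \tag{11}$$
*then $W_n\Rightarrow N(0,1)$ for every law in $\mathcal P_{q\rho}$. If (11) fails, there is a law in $\mathcal P_{q\rho}$ for which no centering and scaling of $L_n$ converges to $N(0,1)$. This law can be taken to have $g=0$ and a bounded design density with compact support.*

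**Proof:** Condition (11) says that $\tau_n\ge cn^{1/\rho}$, and by (1) it forces $\rho>2$. So the first assertion follows from Lemma 3 and Theorem 1(b).

Suppose instead that $\liminf\tau_n/n^{1/\rho}=0$. Put $n_0=2$. We shall choose $n_k\ge2^kn_{k-1}$ so that the corresponding widths $\beta_k=b_{n_k}$ satisfy $\beta_k\le2^{-k}/10$ and $n_k\beta_k^d\ge1$.

Fix a unit vector $e$. Let $O_0$ be the unit ball about $3e$, and for $k\ge1$ let $O_k$ be the open ball of radius $\beta_k/2$ about $2^{-k}e$. Spread mass $1/n_k$ uniformly on $O_k$. Spread the remaining mass, which is at least $1/2$, uniformly on $O_0$. The resulting density is bounded. On $O_k$ let $\theta=\pm t_k$ with equal probabilities, where $t_0=1$ and $t_k^q=(n_k/2^k)^{1/\rho}$. Then $g=0$ and $E|\theta|^{q\rho}\le2$.

Take $n=n_k$ and write $F_n=\sum_jI_j$, where $I_j=\int_{O_j}|\delta_n|^q\,d\nu$. Each of $O_0,\dots,O_k$ is farther than $\beta_k$ from all the other balls. There are three kinds of terms.

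*Case 1: $j>k$.* With probability at least $1-2^{-k}$, none of these balls contains an observation. Then all these terms vanish.

*Case 2: $j<k$.* On $O_j$ we have $\lambda\ge c_jnb^d$. By (5), (3) and Khintchine's inequality, $\|D_z\varphi_x(\xi^1)\|_2\le Ct_j^qw(x)^{(q+1)/2}$ for $x,y\in O_j$ and $t=\pm t_j$. So (2) and the Efron–Stein inequality give
$$\operatorname{Var}I_j\le C_jn(nb^d)^{1-q}=C_j\tau_n^2 .$$
Here $C_j$ does not depend on $n_{j+1},n_{j+2},\dots$. We can therefore choose the $n_k$ successively so that also $\tau_{n_k}\sum_{j<k}C_j^{1/2}\le t_k^q/k$.

*Case 3: $j=k$.* Every window centered in $O_k$ contains $O_k$, and $\nu(O_k)=1$. Hence $I_k/t_k^q$ converges in law to $|\bar S|^q$, where $\bar S$ is the mean of a Poisson(1) number of random signs and an empty mean is $0$.

It follows that $(F_{n_k}-\sum_{j<k}EI_j)/t_k^q\Rightarrow|\bar S|^q$. This limit is bounded and not constant. The convergence of types theorem excludes a normal limit. Q.E.D.

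**Example 1.** Take squared error and $b^d=n^{-\gamma}$ with $0<\gamma<1$. Normality holds throughout $\mathcal P_r$ if and only if $r\ge4/\gamma$. On the line, the width $n^{-1/3}$ thus requires exactly twelve moments.

**Section 4. A Berry–Esseen inequality for squared error.** Now let $q=2$. In the counterexample above the conditional moments of $\theta$ are unbounded. If they are bounded and the noise is bounded below, neither (11) nor a density is needed. Define
$$\kappa(y,y')=\int_{B_y\cap B_{y'}}w^2\,d\nu,\qquad M=\iint\kappa^2\,d\nu\,d\nu,\qquad u(y)=\int_{B_y}w^{3/2}\,d\nu .$$
The number $M$ acts as an effective number of windows. By (2), $u\le C$ and
$$\int\kappa(y,y')\,\nu(dy')=\int_{B_y}\lambda w^2\,d\nu\le C. \tag{12}$$
So, by Schur's test, $\kappa$ is an integral operator on $L_2(\nu)$ of norm at most $C$.

**Lemma 4.** *We have $\sum_Qa_Q^4\le M$, $\int u^4\,d\nu\le CM$ and $\int(\kappa u)^2\,d\nu\le CM$.*

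**Proof:** By Fubini's theorem and Cauchy–Schwarz,
$$M=\iint\nu(B_x\cap B_{x'})^2w(x)^2w(x')^2\,d\nu\,d\nu\ge\sum_Q\Big(\nu(Q)\int_Qw^2\,d\nu\Big)^2\ge\sum_Qa_Q^4 .$$
Write $u=\sum u_Q$, where $u_Q(y)=\int_{Q\cap B_y}w^{3/2}d\nu$. At most $C$ terms are nonzero at any $y$. For $\alpha=2,4$, Minkowski's inequality gives
$$\|u_Q\|_{L_\alpha(\nu)}\le\int_Q\lambda^{1/\alpha}w^{3/2}\,d\nu\le a_Q .$$
The case $\alpha=4$ proves the second assertion. The case $\alpha=2$ shows that $u^2$ has $\nu$-integral at most $C$ over any ball of radius $2b$. Hence $(\kappa u)(y)^2\le C\int\kappa(y,\cdot)^2d\nu$, which proves the third. Q.E.D.

**Theorem 3 (Uniform normal approximation).** *Suppose that $E[\theta^8\mid X]\le1$ and $\operatorname{Var}(\theta\mid X)\ge\sigma_0^2>0$ almost surely. For every $\mu$, every $b>0$ and every $n\ge4$,*
$$\sup_a|P(W_n\le a)-\Phi(a)|\le\frac Cs,\qquad\operatorname{Var}\frac{L_n}{EL_n}\le\frac C{s^2},\qquad s^2\ge cM,$$
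*where $\Phi$ is the standard normal distribution function and $c,C$ depend only on $d$ and $\sigma_0$.*

The upper bound $1$ only fixes the scale of $\theta$.

**Proof:** *Step 1: the lower bound.* Use (10) with $\chi_{ij}=\varepsilon_i\varepsilon_j\kappa(X_i,X_j)$. Expanding the square and applying Jensen's inequality, we find
$$E[F_n\varepsilon_1\varepsilon_2\mid X_1,X_2]=2\sigma^2(X_1)\sigma^2(X_2)\int_{B_{X_1}\cap B_{X_2}}E(N_{\xi^{12}}+2)^{-2}\,d\nu\ge c\,\kappa(X_1,X_2).$$
Since $E\kappa(X_1,X_2)^2=M/n^2$, we get $s^2\ge cM$.

*Step 2: local moment bounds.* Put
$$Y_i(z)=D_zF(\xi^i)-ED_{Z_i}F(\xi^i),\qquad h(y)^2=E[Y_i(Z_i)^2\mid X_i=y],\qquad v=h+u .$$
By (2), (3) and (5), $v\le C$. We claim that, conditionally on $X_i=y$ and $X_j=y'$, where $j\ne i$,
$$\|D_{Z_i}D_{Z_j}F(\xi^{ij})\|_4\le C\kappa(y,y'),\qquad\|Y_i(Z_i)\|_4\le Cv(y). \tag{13}$$
The first bound follows from (6), (3) and Minkowski's inequality.

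For the second, let $x\in B_y$ and $m=m(x)=E[\theta\mid X\in B_x]$. With $\delta,N$ computed from $\xi^i$,
$$D_{Z_i}\varphi_x=\frac{2(\delta-g(x))(\theta_i-\delta)}{N+1}+\frac{(\theta_i-\delta)^2}{(N+1)^2}.$$
Given also the pattern at $x$, the responses in the window are independent and, apart from $\theta_j$, have mean $m$. The Marcinkiewicz–Zygmund inequality then gives $\|\delta-m\|_8\le C(1+N)^{-1/2}$. Moreover $\|N-\lambda\|_8\le Cw^{-1/2}$, so that $\|(N+1)^{-1}-w\|_4\le Cw^{3/2}$ by (3). Therefore
$$\big\|D_{Z_i}\varphi_x-2w(x)(m-g(x))(\theta_i-m)\big\|_4\le Cw(x)^{3/2}. \tag{14}$$
Integration over $x\in B_y$ shows that $Y_i(Z_i)$ is within $Cu(y)$, in $L_4$, of a variable $\alpha(y)+\beta(y)\varepsilon_i$. The coefficients are nonrandom and do not depend on $y'$. Taking $L_2$ norms given only $X_i=y$, we find
$$\big(\alpha(y)^2+\sigma_0^2\beta(y)^2\big)^{1/2}\le h(y)+Cu(y).$$
This proves (13).

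*Step 3: integrated bounds.* The function $\ell(z)=EY_i(z)$ equals $E[F_n\mid Z_i=z]-EF_n$. So $n\int\ell^2dP\le s^2$ by orthogonal projection. The Efron–Stein inequality and (13) give $n\int\operatorname{Var}Y_i(z)\,P(dz)\le CM$. Thus $\int h^2d\nu\le Cs^2$. Together with $h\le C$, (12) and Lemma 4, this yields
$$\int v^4\,d\nu\le Cs^2,\qquad\int(\kappa v)^2\,d\nu\le Cs^2. \tag{15}$$

Let $\nabla_j$ denote the change caused by replacing $Z_j$ with an independent copy $\tilde Z_j$. In proving the first assertion of the theorem we may suppose $s\ge1$. Then
$$\Big\|\int|\nabla_jY_i|\,dP\Big\|_4\le\frac Cn,\qquad\Big\|\int|Y_i|\,dP\Big\|_4\le\frac{Cs}{\sqrt n}. \tag{16}$$
The first bound comes from (12) and (13). It shows that the martingale differences of $\int|Y_i|\,dP$ have $L_4$ norm at most $C/n$. By Burkholder's inequality, that variable is within $C/\sqrt n$ of its mean in $L_4$. The mean is at most $(\int h^2d\mu)^{1/2}\le Cs/\sqrt n$, which gives the second bound.

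Put $Y_i^*(z)=E[Y_i(z)\mid Z_1,\dots,Z_{i-1}]$. By Jensen's inequality, the bounds for $Y_i$ and $\nabla_jY_i$ supplied by (13) and (16) also hold for $Y_i^*$ and $\nabla_jY_i^*$.

*Step 4: Stein's method.* This step uses the resampling approach of Chatterjee (2008) and the monotonicity argument of Shao and Zhang (2019). Related general bounds are in Lachièze-Rey and Peccati (2017) and Shao and Zhang (2025).

Take further independent copies $Z_i'$, and let $W^i$ be $W=W_n$ with $Z_i'$ in place of $Z_i$. Put
$$\Delta_i=Y_i(Z_i)-Y_i(Z_i')=s(W-W^i),\qquad\Delta_i^*=Y_i^*(Z_i)-Y_i^*(Z_i'),$$
$$T_1=\sum_i\Delta_i\Delta_i^*,\qquad T_2=\sum_i\Delta_i|\Delta_i^*| .$$
Averaging $\Delta_i^*$ over $Z_i'$ gives $\eta_i$. Exchanging $Z_i$ with $Z_i'$ exchanges $W$ with $W^i$ and reverses the signs of $\Delta_i$ and $\Delta_i^*$. So $ET_2=0$, and for Lipschitz $\psi$,
$$EW\psi(W)=\frac1{2s}\sum_iE\,\Delta_i^*\big(\psi(W)-\psi(W^i)\big). \tag{17}$$
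In particular $ET_1=2s^2$.

Let $\psi$ be the bounded solution of $\psi'(x)-x\psi(x)=1\{x\le a\}-\Phi(a)$. Then $|\psi'|\le1$, and $x\psi(x)$ is increasing and bounded by $1$ in absolute value (Chen, Goldstein and Shao (2011), Lemma 2.3). The function $\Psi(x)=x\psi(x)+1\{x>a\}$ is increasing, satisfies $|\Psi|\le2$, and has increments dominating those of $\psi'$ in absolute value. Hence
$$\big|\psi(W)-\psi(W^i)-\psi'(W)\Delta_i/s\big|\le(\Delta_i/s)\big(\Psi(W)-\Psi(W^i)\big).$$
Insert this in (17) and use the exchange again. The result is
$$|P(W\le a)-\Phi(a)|\le E\Big|1-\frac{T_1}{2s^2}\Big|+\frac{E[T_2\Psi(W)]}{s^2}\le\frac{(\operatorname{Var}T_1)^{1/2}+4(\operatorname{Var}T_2)^{1/2}}{2s^2}. \tag{18}$$

*Step 5: the variances in (18).* Write either sum as $\sum G_i$. Let $E_i$ integrate out $(Z_i,Z_i')$, and let $\pi_i=I-E_i$. These are commuting orthogonal projections, so $E[\pi_iG_i\,\pi_jG_j]\le\|\pi_jG_i\|_2\|\pi_iG_j\|_2$. Therefore
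$$E\Big(\sum_i\pi_iG_i\Big)^2\le\sum_iEG_i^2+\sum_{i\ne j}E(\nabla_jG_i)^2. \tag{19}$$
The first sum is at most $C\int v^4d\nu\le Cs^2$.

For the second, let a tilde mark the replacement of $Z_j$ by $\tilde Z_j$. Then
$$|\nabla_jG_i|\le|\nabla_jY_i(Z_i)-\nabla_jY_i(Z_i')|\,|\Delta_i^*|+|\tilde\Delta_i|\,|\nabla_jY_i^*(Z_i)-\nabla_jY_i^*(Z_i')|.$$
This is at most a sum of eight products $|\nabla_jY(z)|\,|Y^\circ(z')|$. In each, $(Y,Y^\circ)$ is $(Y_i,Y_i^*)$ or $(Y_i^*,\tilde Y_i)$, and $z,z'\in\{Z_i,Z_i'\}$. Let $y,y'$ be the locations of $z,z'$. Given $X_i,X_i',X_j,\tilde X_j$, inequality (13) bounds the $L_2$ norm of such a product by
$$C\big(\kappa(y,X_j)+\kappa(y,\tilde X_j)\big)\,v(y'). \tag{20}$$
Since $v\le C$, we get $E(\nabla_jG_i)^2\le CM/n^2$. So (19) is at most $Cs^2$.

It remains to treat $\sum E_iG_i$. We have $|\nabla_jE_iG_i|\le E_i|\nabla_jG_i|$, and we apply $E_i$ to each of the eight products.

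- Suppose $z,z'$ are the same variable. Given $X_j,\tilde X_j$, Minkowski's inequality and (20) bound the $L_2$ norm of the result by $Cn^{-1}\big((\kappa v)(X_j)+(\kappa v)(\tilde X_j)\big)$. By (15), its mean square is at most $Cs^2/n^3$.
- Suppose they are different variables. The result is $\int|\nabla_jY|\,dP\int|Y^\circ|\,dP$. By (16), its mean square is again at most $Cs^2/n^3$.

The Efron–Stein inequality gives $\operatorname{Var}E_iG_i\le Cs^2/n^2$, and so $\operatorname{Var}\sum E_iG_i\le Cs^2$. Thus both variances in (18) are at most $Cs^2$. This proves the first assertion.

*Step 6: the ratio.* By the Efron–Stein inequality, (14), Cauchy–Schwarz and (2),
$$s^2\le nE\big(D_{Z_1}F(\xi^1)\big)^2\le C\int\big((m-g)^2+w\big)\lambda w\,d\nu .$$
Let $N$ be the count of the whole sample in $B_x$. Then $P(N>0)\ge1-e^{-\lambda}\ge\lambda w$, and $E[N^{-1};N>0]\ge P(N>0)^2/\lambda\ge\lambda w^2$. Hence
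$$E(\delta_n(x)-g(x))^2\ge\lambda w\,(m-g)^2+\sigma_0^2\lambda w^2 .$$
It follows that $s^2\le CEF_n$, and so $\operatorname{Var}(L_n/EL_n)=s^2/(EF_n)^2\le C/s^2$. Q.E.D.

**Corollary.** *Fix a law satisfying the hypotheses of Theorem 3, and assume (1). Then $W_n\Rightarrow N(0,1)$ if and only if the support of $\mu$ is infinite. In that case $L_n/EL_n\to1$ in mean square.*

**Proof:** Suppose the support is infinite. For any $J$ there are $J$ disjoint closed balls of positive measure. Let $O$ be one of them and $O^+$ its $b$-neighborhood. By Cauchy–Schwarz and (4),
$$\Big(\iint_{O^+\times O^+}\kappa^2\,d\nu\,d\nu\Big)^{1/2}\ge\frac1{\nu(O^+)}\iint_{O^+\times O^+}\kappa\,d\nu\,d\nu\ge\frac{\int_O(1-w)^2\,d\mu}{\mu(O^+)}\to1 .$$
The neighborhoods are eventually disjoint, so $\liminf M\ge J$. Thus $s\to\infty$, and Theorem 3 applies.

Suppose the support is $\{x_1,\dots,x_J\}$. Eventually each window contains just one support point. Then $F_n\Rightarrow\sum_j\sigma^2(x_j)\zeta_j^2$ with independent standard normal $\zeta_j$, and this limit is neither constant nor normal. Q.E.D.

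**Comment 2.** The order $1/s$ cannot be improved. Take $J$ equal atoms and a centered normal response independent of $X$. As $n\to\infty$, $F_n$ converges in law and in moments to a fixed multiple of a chi-square variable with $J$ degrees of freedom. Its standard deviation has order $J^{1/2}$. By the Edgeworth expansion, the distance of its standardized law from $\Phi$ has exact order $J^{-1/2}$.

**Example 2.** Let $X$ be uniform on $[0,1]$ and let $\varepsilon$ be standard normal and independent of $X$. Let $g$ be a fixed Brownian path, as in Spiegelman (1977), or any other bounded measurable function. If $1/n\le b\le1$, then $a_Q\ge c$ for every cell inside $[0,1]$. So $M\ge c/b$ by Lemma 4, and the normal approximation to $L_n$ has error $O(\sqrt b)$.

**Conclusions:** Smoothness is as unnecessary for the limit law of the loss as it is for consistency. For $q\ge2$ and a design density, condition (11) gives the exact balance between moments and window width. The following questions are not settled here.

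1. What replaces Theorem 2 when $1\le q<2$? Inequality (6) fails in that range.
2. Can the eighth conditional moment in Theorem 3 be lowered to the sixth?
3. Our centering and scale are the true mean and standard deviation of $L_n$. When can they be estimated from the sample?
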